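# DIFFUSION ADAPTATION ON A STRONGLY CONVEX SUM OF NON-CONVEX COSTS CAN TAKE EXPONENTIALLY LONG TO FORGET ITS INITIALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When non-convex local costs have a strongly convex sum, the error of diffusion adaptation is known to fall to a small floor at a geometric rate. We show that this guarantee cannot be upgraded to fast convergence to a steady state: the time needed to forget the initialization can be exponential in the number of nodes. For bounded gradient disagreement, isotropic Gaussian gradient noise and a small fixed step-size, we bound this time on every doubly stochastic network with a spectral gap. The exponent is proportional to the product of the upper and lower smoothness constants. On suitable networks, explicit costs attain this exponent up to a universal factor, provided that it is large, that both smoothness constants exceed a fixed multiple of the strong convexity constant, and that disagreement dominates noise. A second example shows that noise alone can cause exponential memory on a large network, although all local costs share one minimizer.

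***Index Terms*—** Diffusion adaptation, sum-of-non-convex objective, mixing time, metastability, lower bounds.

## 1. INTRODUCTION

Adaptive networks use a constant step-size so that old information fades, and they are judged by their steady-state performance [1]. This presumes that the steady state is reached in a reasonable time. When every local cost is $c$-strongly convex, the recursion with step-size $\mu$ is a contraction [2]. Versini, Mangold and Dieuleveut [3] show that its law then approaches a unique stationary law on the time scale $1/(c\mu)$, whatever the network size. Their bias expansions and extrapolation scheme rest on this convergence.

Several works require convexity or strong convexity only of the sum of the costs [4–6]. Zhang, Chen and Richard [6] allow each local curvature to range over $[-\Delta,\delta]$. They prove that the expected optimality gap still falls to a floor on the time scale $1/(c\mu)$, with $\Delta$ affecting only the floor. For quadratic local costs, Choi [7] shows that the penalized cost underlying decentralized gradient descent is strongly convex at small step-sizes. These results suggest that a strongly convex sum also makes the network forget quickly. We know of no earlier bound on the forgetting time for general costs in this class.

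In this paper, we show that the suggestion is false and measure by how much. For $N$ nodes in dimension $d$, with mixing rate $\lambda$, gradient disagreement $\zeta$ and noise power $\sigma^2$, define

$$
K=K_\sigma+K_\zeta,\qquad K_\sigma=\frac{Nd\,\mu\,\delta\Delta\,\lambda^2}{c(1-\lambda)},\qquad K_\zeta=\frac{\zeta^2}{(1-\lambda)\sigma^2}\,K_\sigma. \tag{1}
$$

For isotropic Gaussian noise, $\Delta\ge c$ and $\mu\lesssim c(1-\lambda)/(\delta\Delta)$, we prove three results.

- The forgetting time is at most $e^{O(K)}/(c\mu)$, up to a constant factor and a logarithmic burn-in (Theorem 1).
- When $K_\zeta$ is large and dominates $K_\sigma$, it can be $e^{\Omega(K)}$ on networks whose slow modes are spread over the nodes (Theorem 2).
- On a large irregular network it can be $e^{\Omega(cK_\sigma/\Delta)}$, even though the noiseless recursion converges globally to the exact minimizer (Theorem 3).

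Both lower bounds need $\delta/c$ and $\Delta/c$ to exceed a universal constant, and their costs depend on $\mu$.

The product $\delta\Delta$ appeared earlier in the variance bounds of Allen-Zhu and Yuan [8]. Exponential mixing bounds for dynamics that contract only at large distances are classical [9]. Our upper bound uses coupling by change of measure [10, 11] and a Harris-type argument [12]. Noise-induced transitions in coupled systems are known in physics [13]. What is new here is the monotonicity estimate of Lemma 2, the two constructions, and the exponent they identify.

**Notation.** We identify $\mathbb C^M$ with $\mathbb R^d$, $d=2M$, and work in real coordinates. We write $\boldsymbol\Pi_N=\frac1N\mathbb 1_N\mathbb 1_N^\top$. For a vector $\boldsymbol z$ with one block per node, $\bar{\boldsymbol z}$ is the average block and $\tilde{\boldsymbol z}=\boldsymbol z-\mathbb 1_N\otimes\bar{\boldsymbol z}$. The letter $C$ denotes universal constants that may change between occurrences. The universal constant $C_0$ is fixed and sufficiently large, and no $C$ depends on it.

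## 2. DIFFUSION ADAPTATION AND ITS FORGETTING TIME

### 2.1. Model assumptions

The network minimizes $J^{\rm glob}=\frac1N\sum_kJ_k$, whose minimizer is $\boldsymbol w^o$. Assumptions A.1–A.4 are those of [6]. Assumption A.5 is a special case of the noise model of [6], so our lower bounds apply to that model.

**A.1.** *$J^{\rm glob}$ is $c$-strongly convex.*

**A.2.** *Each $J_k$ is differentiable, and both $J_k+\frac\Delta2\|\cdot\|^2$ and $\frac\delta2\|\cdot\|^2-J_k$ are convex.*

**A.3.** *$\|\nabla J_k-\nabla J_\ell\|\le\zeta$ everywhere, for all $k,\ell$.*

**A.4.** *The combination matrix $\boldsymbol A$ is doubly stochastic, and $\lambda=\|\boldsymbol A-\boldsymbol\Pi_N\|\in(0,1)$.*

**A.5.** *The gradient noises $\boldsymbol s_{k,i}$ are independent $\mathcal N(0,\sigma_0^2\boldsymbol I_d)$ vectors, and $\sigma^2=d\sigma_0^2>0$.*

Set $\gamma=1-\lambda$, $L=\delta+\Delta$ and $\Lambda=\sqrt{\delta\Delta}$. Throughout, we assume

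$$
\delta,\Delta\ge c,\qquad 0<\mu\le\frac{c\gamma}{C_0\,\delta\Delta}. \tag{2}
$$

In particular, $\mu c$, $\mu\delta$ and $\mu\Delta$ are at most $\gamma/C_0$, so $\mu$ lies in the range $\mu<1/(4\delta)$ of [6].

### 2.2. The diffusion recursion as a Markov chain

Let $\mathcal J(\boldsymbol w)=\sum_kJ_k(\boldsymbol w_k)$ and $\boldsymbol{\mathcal B}=\boldsymbol A^\top\otimes\boldsymbol I_d$. The adapt-then-combine strategy reads

$$
\boldsymbol\psi_{i+1}=\boldsymbol w_i-\mu\nabla\mathcal J(\boldsymbol w_i)-\mu\boldsymbol s_{i+1},\qquad \boldsymbol w_{i+1}=\boldsymbol{\mathcal B}\boldsymbol\psi_{i+1}. \tag{3}
$$

Equivalently, $\boldsymbol\psi_{i+1}=\Phi(\boldsymbol\psi_i)-\mu\boldsymbol s_{i+1}$, where $\Phi(\boldsymbol\psi)=\boldsymbol{\mathcal B}\boldsymbol\psi-\mu\nabla\mathcal J(\boldsymbol{\mathcal B}\boldsymbol\psi)$. A *warm start* gives all nodes the same initial vector, as in [6]. We then take $\boldsymbol\psi_0=\boldsymbol w_0$.

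**D.1.** *The forgetting time $T(r)$ is the least $i$ such that, for any two warm starts within distance $r$ of $\boldsymbol w^o$, the two laws of $\boldsymbol w_i$ are within $1/2$ in total variation.*

Our lower bounds use only starts within the radius $r_0=\sqrt{\mu\sigma_0^2K/(Nc)}$, which is proportional to $\mu$ and independent of $N$.

## 3. CONVERGENCE ANALYSIS

We first bound the disagreement between the nodes. We then show that $\Phi$ contracts up to an error proportional to this disagreement. Finally, we let the noise cancel that error.

**Lemma 1 (Disagreement).** *Under A.1–A.5 and (2), for any initial state,*

$$
\mathbb E\|\tilde{\boldsymbol w}_i\|^2\le\Big(1-\frac\gamma2\Big)^i\|\tilde{\boldsymbol w}_0\|^2+4\mathcal E^2,\qquad \mathcal E^2=\mu^2N\lambda^2\Big(\frac{\zeta^2}{\gamma^2}+\frac{\sigma^2}{\gamma}\Big).
$$

*Proof.* We have $\|\nabla J_k(\boldsymbol w_k)-\nabla J^{\rm glob}(\bar{\boldsymbol w})\|\le\zeta+\delta\|\tilde{\boldsymbol w}_k\|$. The matrix $\boldsymbol A^\top-\boldsymbol\Pi_N$ has norm $\lambda$ and annihilates $\mathbb 1_N$. Hence the conditional mean of $\tilde{\boldsymbol w}_{i+1}$ has norm at most $(1-\gamma/2)\|\tilde{\boldsymbol w}_i\|+\lambda\mu\sqrt N\zeta$. By convexity, its square is at most $(1-\gamma/2)\|\tilde{\boldsymbol w}_i\|^2+2\lambda^2\mu^2N\zeta^2/\gamma$. The noise adds at most $\lambda^2\mu^2N\sigma^2$. Summing the geometric series gives the claim. ∎

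Note that $K=\Lambda^2\mathcal E^2/(c\mu\sigma_0^2)$.

**Lemma 2 (Approximate Monotonicity).** *Assume A.1, A.2 and $\delta,\Delta\ge c$. For any network states $\boldsymbol w,\boldsymbol w'$, let $X=\boldsymbol w-\boldsymbol w'$ and $Y=\nabla\mathcal J(\boldsymbol w)-\nabla\mathcal J(\boldsymbol w')$. Then*

$$
\langle X,Y\rangle\ge\frac c4\|X\|^2-8\Lambda\|\tilde{\boldsymbol w}\|\,\|X\|-\frac{66\Lambda^2}{c}\|\tilde X\|^2. \tag{4}
$$

*Proof.* Let $f$ be convex with an $L$-Lipschitz gradient, and let $G=\nabla f(z+\tau v+e)-\nabla f(z)$ with $\tau>0$. Co-coercivity gives $\tau\langle G,v\rangle\ge\|G\|^2/L-\|G\|\|e\|$. Therefore

$$
\langle G,v\rangle\ge-\frac{L\|e\|^2}{4\tau}. \tag{5}
$$

Put $X_0=X-\tilde X$ and $E=\|\tilde{\boldsymbol w}\|+\|\tilde X\|$. Both $\|\tilde{\boldsymbol w}\|$ and $\|\tilde{\boldsymbol w}'\|$ are at most $E$. We use (5) to move both states to consensus states, where A.1 applies.

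*Case $\Delta\le\delta$.* Take $f=\mathcal J+\frac\Delta2\|\cdot\|^2$, $Z=Y+\Delta X$ and $q=\langle X,Z\rangle\ge0$, so that $\|Z\|^2\le Lq$. Consider the consensus states

$$
\boldsymbol p=\mathbb 1_N\otimes\bar{\boldsymbol w}-\tau X_0,\qquad \boldsymbol p'=\mathbb 1_N\otimes\bar{\boldsymbol w}'+\tau X_0.
$$

Apply (5) to the pairs $(\boldsymbol w,\boldsymbol p)$ and $(\boldsymbol p',\boldsymbol w')$, and A.1 to $(\boldsymbol p,\boldsymbol p')$. For $\tau\le1/2$, this gives

$$
q+\|\tilde X\|\sqrt{Lq}\ \ge\ \langle Z,X_0\rangle\ \ge\ (1-2\tau)(c+\Delta)\|X_0\|^2-\frac{LE^2}{2\tau}.
$$

The inequality between the outer terms is trivial for $\tau>1/2$. Optimizing over $\tau>0$ and using $(c+\Delta)L\le4\Lambda^2$, we get

$$
q+\|\tilde X\|\sqrt{Lq}\ge(c+\Delta)\|X_0\|^2-4\Lambda E\|X\|.
$$

Either $q\ge(c+\Delta)\|X\|^2$ or $\sqrt{Lq}\le2\Lambda\|X\|$. Since $(c+\Delta)\|\tilde X\|^2\le2\Lambda E\|X\|$, both alternatives yield

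$$
\langle X,Y\rangle\ge c\|X\|^2-8\Lambda E\|X\|.
$$

*Case $\Delta>\delta$.* Take $f=\frac\delta2\|\cdot\|^2-\mathcal J$, $Z=\delta X-Y$ and $q=\langle X,Z\rangle\ge0$. Reverse the sign of $\tau X_0$ in $\boldsymbol p$ and $\boldsymbol p'$. Applying (5) to $(\boldsymbol p,\boldsymbol w)$ and $(\boldsymbol w',\boldsymbol p')$, and A.1 to $(\boldsymbol p,\boldsymbol p')$, gives for every $\tau>0$

$$
\langle Z,X_0\rangle\le(1+2\tau)(\delta-c)\|X_0\|^2+\frac{LE^2}{2\tau}.
$$

Hence $\langle Z,X_0\rangle\le(\delta-c)\|X\|^2+3\Lambda E\|X\|$. Moreover,

$$
\langle Z,\tilde X\rangle\le\|\tilde X\|\sqrt{Lq}\le\frac{c}{2\delta}q+\frac{\Lambda^2}{c}\|\tilde X\|^2.
$$

Add these two bounds and solve for $q$, using $(\delta-c)/(1-\frac c{2\delta})\le\delta-\frac c2$. We obtain

$$
\langle X,Y\rangle\ge\frac c2\|X\|^2-6\Lambda E\|X\|-\frac{2\Lambda^2}{c}\|\tilde X\|^2.
$$

In both cases, (4) follows from $8\Lambda\|\tilde X\|\|X\|\le\frac c4\|X\|^2+\frac{64\Lambda^2}c\|\tilde X\|^2$. ∎

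**Lemma 3 (Approximate Contraction).** *Under A.1, A.2, A.4 and (2), with $\boldsymbol w=\boldsymbol{\mathcal B}\boldsymbol\psi$,*

$$
\|\Phi(\boldsymbol\psi)-\Phi(\boldsymbol\psi')\|\le\Big(1-\frac{c\mu}{16}\Big)\|\boldsymbol\psi-\boldsymbol\psi'\|+24\mu\Lambda\|\tilde{\boldsymbol w}\|. \tag{6}
$$

*Proof.* Let $D=\boldsymbol\psi-\boldsymbol\psi'$ and $X=\boldsymbol{\mathcal B}D$, with $Y$ as in Lemma 2. Co-coercivity gives $\|Y\|^2\le(\delta-\Delta)\langle X,Y\rangle+\Lambda^2\|X\|^2$. Thus

$$
\|X-\mu Y\|^2\le(1+\mu^2\Lambda^2)\|X\|^2-\mu'\langle X,Y\rangle,
$$

where $\mu'=2\mu-\mu^2(\delta-\Delta)\in[\mu,3\mu]$. By (4) and (2), the right-hand side is at most

$$
(1-c\mu/8)\|X\|^2+24\mu\Lambda\|\tilde{\boldsymbol w}\|\|X\|+\tfrac\gamma2\|\tilde X\|^2.
$$

We have $\|X\|^2\le\|D\|^2-\gamma\|\tilde D\|^2$ and $\|\tilde X\|\le\|\tilde D\|$. The last display is therefore at most $(1-c\mu/8)\|D\|^2+24\mu\Lambda\|\tilde{\boldsymbol w}\|\|D\|$, which implies (6). ∎

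**Theorem 1 (Forgetting Time Bound).** *Under A.1–A.5 and (2),*

$$
T(r)\le\frac{C}{c\mu}\left[e^{CK}+\log\Big(1+\frac{Ncr^2}{\mu\sigma_0^2}\Big)\right]. \tag{7}
$$

*Proof.* We work in blocks of $t=\lceil32/(c\mu)\rceil$ steps. Fix two states $\boldsymbol\psi_0,\boldsymbol\psi_0'$, and let $P,P'$ be their laws after one block. Write $D_i=\boldsymbol\psi_i-\boldsymbol\psi_i'$ and

$$
V_i=\sqrt{\frac{c}{\mu\sigma_0^2}}\Big(\|D_i\|+\frac{3072\Lambda}{c}\|\tilde{\boldsymbol w}_i\|\Big),
$$

where $\boldsymbol w_i$ belongs to the first chain.

*Step 1: drift.* Drive both chains with the same noise. Lemmas 1 and 3 give

$$
\mathbb E\|D_t\|\le\tfrac14\|D_0\|+\tfrac{384\Lambda}{c}\big(\|\tilde{\boldsymbol w}_0\|+2\mathcal E\big),\qquad \mathbb E\|\tilde{\boldsymbol w}_t\|\le\tfrac18\|\tilde{\boldsymbol w}_0\|+2\mathcal E.
$$

Consequently,

$$
\mathbb EV_t\le V_0/4+\kappa,\qquad \kappa=1+C\sqrt K. \tag{8}
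$$

*Step 2: overlap.* Keep the common noise, but add a control $\boldsymbol v_i$ to the second chain. It points from $\Phi(\boldsymbol\psi_i')$ to $\Phi(\boldsymbol\psi_i)$. Its length is the smaller of their distance and $\|D_0\|/t+24\mu\Lambda\|\tilde{\boldsymbol w}_i\|$. By (6), $\|D_{i+1}\|\le(\|D_i\|-\|D_0\|/t)_+$. Hence $D_t=0$, and the controlled chain ends with law $P$.

The control is a shift of the Gaussian noise that depends only on past noise. The chain rule and data processing for relative entropy, together with Lemma 1, give

$$
\mathrm{KL}(P\|P')\le\frac{1}{2\mu^2\sigma_0^2}\sum_{i<t}\mathbb E\|\boldsymbol v_i\|^2\le C(V_0^2+K).
$$

The common part $P\wedge P'$ has mass at least $\frac12e^{-\mathrm{KL}(P\|P')}$ [14, Lemma 2.6]. So whenever $V_0\le4\kappa$, this mass is at least a number $p\in(0,1)$ with $1/p\le Ce^{CK}$.

*Step 3: one coupling with both properties.* By Kantorovich–Rubinstein duality, the least expected distance between samples of $P$ and $P'$ depends only on $P-P'$. We can therefore leave $P\wedge P'$ in place and couple the remainders optimally, without increasing $\mathbb E\|D_t\|$. This coupling can be chosen measurably [15, Corollary 5.22]. It satisfies (8), because the second term of $V_t$ depends on one marginal only. It also merges the chains with probability at least $p$ when $V_0\le4\kappa$.

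Let $W_i=\mathbf 1\{D_i\ne0\}\big(1+pV_i/(4\kappa)\big)$, and suppose $D_0\neq0$. If $V_0\le4\kappa$, then $\mathbb EW_t\le1-p/2$. Otherwise, $\mathbb EW_t\le1+pV_0/(8\kappa)$. In both cases,

$$
\mathbb EW_t\le(1-p/4)W_0.
$$

This also holds when $D_0=0$, since merged chains stay merged.

Now iterate this coupling from two warm starts, for which $V_0^2\le4Ncr^2/(\mu\sigma_0^2)$. After $\lceil\log_4(1+V_0)\rceil$ blocks, (8) gives $\mathbb EV\le4\kappa$, so $\mathbb EW\le2$. After $\lceil6/p\rceil$ more blocks, the chains differ with probability at most $2e^{-3/2}<1/2$. ∎

The last term of (6) can be dropped if all local costs are $c$-strongly convex. It can also be dropped if they are quadratic, because $Y$ then depends only on $X$ and we may take $\boldsymbol w=0$ in (4). In both cases the proof gives (7) with $K$ replaced by zero. Under A.5 and (2), slow forgetting thus requires non-quadratic costs, unlike those simulated in [6].

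## 4. LOWER BOUNDS

In both examples, the parameter is $(x,\boldsymbol y)\in\mathbb R\times\mathbb R^n$ and

$$
J^{\rm glob}=\frac c2x^2+\frac\delta4\|\boldsymbol y\|^2,\qquad \partial_xJ_k=cx-hR_x\sin(x/R_x)\,\theta_k(\boldsymbol y), \tag{9}
$$

where $|\theta_k|\le1$, $\sum_k\theta_k\equiv0$ and $c\le h\le\min(\delta,\Delta)$. Any remaining coordinates carry the cost $\frac c2\|\cdot\|^2$ at every node and evolve separately. We take $\delta\ge2c$, so A.1 holds and $\boldsymbol w^o=0$.

The oscillating terms cancel when all nodes hold the same $\boldsymbol y$. Since the nodes disagree, the *contrast*

$$
m_i=\frac1N\sum_k\theta_k(\boldsymbol y_{k,i})
$$

need not vanish. A positive contrast puts a barrier at $x=0$.

Let $\boldsymbol z^x_i$ and $\boldsymbol z^j_i$ in $\mathbb R^N$, $1\le j\le n$, be the linear responses of the coordinates to their noises. They start at zero and obey

$$
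\boldsymbol z^x_{i+1}=\boldsymbol A^\top\big((1-\mu c)\boldsymbol z^x_i-\mu\boldsymbol s^x_{i+1}\big),\qquad \boldsymbol z^j_{i+1}=\boldsymbol A^\top\big((1-\tfrac{\mu\delta}2)\boldsymbol z^j_i-\mu\boldsymbol s^j_{i+1}\big).
$$

These processes are independent, centered and Gaussian. Summing geometric series gives

$$
\mathrm{Cov}(\tilde{\boldsymbol z}^x_i),\ \mathrm{Cov}(\tilde{\boldsymbol z}^j_i)\preceq\nu\boldsymbol I_N,\qquad \mathrm{Var}(\bar z^x_i)\le\frac{\mu\sigma_0^2}{Nc},\qquad \mathrm{Var}(\bar z^j_i)\le\frac{\nu_0}{N}, \tag{10}
$$

where $\nu=\mu^2\sigma_0^2\lambda^2/\gamma$ and $\nu_0=2\mu\sigma_0^2/\delta\ge\nu$.

We use Gaussian concentration [16, Theorem 5.6]. If $G\in\mathbb R^q$ is centered Gaussian with covariance at most $v\boldsymbol I$, a 1-Lipschitz function of $G$ exceeds its mean by $\rho$ with probability at most $e^{-\rho^2/(2v)}$. In particular,

$$
\mathbb P(\|G\|>\rho)\le e^{-\rho^2/(8v)}\qquad\text{if }\rho^2\ge4qv. \tag{11}
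$$

Fix $\eta=10^{-3}$, $i_0=\lceil1/\gamma\rceil$ and $\alpha=\lambda(1-\mu\delta/2)$. Then $\gamma\le1-\alpha\le1.1\gamma$ and $\alpha^{i_0}\le e^{-1}$.

**Lemma 4 (Trapping).** *Assume A.4, (2) and (9), and use the warm start $(\pm\pi R_x,\boldsymbol 0)$. Suppose that, for all $i\le I$,*

$$
|\bar z^x_i|\le\frac{R_x}4,\qquad \|\tilde{\boldsymbol z}^x_i\|\le\frac{\sqrt N\,cR_x}{h},\qquad m_i\ge\frac{8c}h\ \text{ if }i\ge i_0. \tag{12}
$$

*Then $\pm\bar x_i\ge3R_x/4$ for all $i\le I$.*

*Proof.* By symmetry, take the positive sign. The vector $\boldsymbol\xi_i=\boldsymbol x_i-\boldsymbol z_i^x$ satisfies

$$
\boldsymbol\xi_{i+1}=\boldsymbol A^\top\big((1-\mu c)\boldsymbol\xi_i+\mu hR_x\boldsymbol f_i\big),\qquad f_{k,i}=\sin(x_{k,i}/R_x)\,\theta_k(\boldsymbol y_{k,i}).
$$

Since $|f_{k,i}|\le1$ and $\mu h^2\le c\gamma$, we have $\|\tilde{\boldsymbol\xi}_i\|\le\sqrt N\mu hR_x/\gamma\le\sqrt NcR_x/h$. With (12), this gives

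$$
|\bar f_i-m_i\sin(\bar x_i/R_x)|\le2c/h.
$$

We always have $\bar\xi_{i+1}\ge(1-\mu c)\bar\xi_i-\mu hR_x$. As $i_0\mu h\le2/C_0$, it follows that $\bar\xi_i\ge2R_x$ up to time $i_0$. It also follows that $\bar\xi_i\ge2R_x$ implies $\bar\xi_{i+1}\ge R_x$.

If $i\ge i_0$ and $\bar\xi_i\in[R_x,2R_x]$, then $\sin(\bar x_i/R_x)\ge1/2$. Hence $hR_x\bar f_i\ge2cR_x\ge c\bar\xi_i$, and $\bar\xi_{i+1}\ge\bar\xi_i$. By induction, $\bar\xi_i\ge R_x$ for all $i\le I$. ∎

Suppose that, for each of the two starts, (12) fails with probability at most $3e^{-\Theta}$ at each time $i\ge1$. Testing the sign of $\bar x_i$ shows that the two laws are at total variation distance at least $1-6ie^{-\Theta}$. Therefore

$$
T(\pi R_x)\ge e^{\Theta}/12. \tag{13}
$$

### 4.1. Setting 1: memory caused by gradient disagreement

**D.2.** *Matrix $\boldsymbol A$ has $n$ spread slow modes if there are $\boldsymbol u^1,\dots,\boldsymbol u^n\in[-\frac1n,1]^N$ with $\boldsymbol A^\top\boldsymbol u^j=\lambda\boldsymbol u^j$ and $\|\boldsymbol u^j\|^2\ge\frac N{2n}$ for each $j$, and with $\sum_j|u^j_k|\le2$ for each $k$.*

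Every positive semidefinite circulant matrix satisfying A.4, such as a lazy ring, has one such mode, namely a cosine vector. The matrix $\lambda\boldsymbol I_N+\gamma\boldsymbol\Pi_N$ has $n$ of them for every divisor $n\ge2$ of $N$: take the centered indicators of $n$ equal groups.

In general, each $\boldsymbol u^j$ sums to zero because $\lambda\ne1$. Hence $\|\boldsymbol u^j\|^2\le\|\boldsymbol u^j\|_1\le2N/n$.

**Theorem 2 (Matching Lower Bound).** *Assume A.4, A.5, (2) and $\min(\delta,\Delta)\ge C_0c$. Let $\boldsymbol A$ have $n\ge\Delta/\delta$ spread slow modes, and suppose that*

$$
d\ge n+1,\qquad \zeta^2\ge C_0\gamma\sigma^2,\qquad K_\zeta\ge C_0n.
$$

*Then there are real-analytic costs satisfying A.1–A.3 for which*

$$
\frac1{12}e^{K/C}\le T(r_0)\le\frac C{c\mu}e^{CK}.
$$

*If also $K\ge\log\frac1{c\mu}$, the worst-case value of $\log T(r_0)$ over A.1–A.3 is $K$ up to a universal factor.*

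*Proof.* The upper bound is Theorem 1. Since $K\le2K_\zeta$, it suffices to prove the lower bound with $K_\zeta$.

*Construction.* Let $a=\min(\delta,\Delta)$ and $b=\max(\delta,\Delta)\le n\delta$. Set

$$
\beta=\frac\zeta8,\quad \omega=\frac{\mu\beta\lambda}{\gamma},\quad R_y=\frac{\eta^2a\omega}{c},\quad R_x=R_y\sqrt{\frac ba},\quad h=\eta a,\quad H=hR_x^2=\eta bR_y^2.
$$

These parameters satisfy

$$
R_x\ge R_y\ge4\omega,\qquad \frac H{R_y}\le\eta^3\beta,\qquad \frac{NcR_x^2}{\mu\sigma_0^2}=\frac{\eta^4K_\zeta}{64}. \tag{14}
$$

In particular, $\pi R_x\le r_0$. Define

$$
J_k=J^{\rm glob}-\sum_{j=1}^nu^j_k\Big[\beta y_j+H\varphi\Big(\frac x{R_x},\frac{y_j}{R_y}\Big)\Big],\qquad \varphi(\xi,t)=2\log\cosh t-\tfrac12\cos\xi\tanh t.
$$

Then (9) holds with $\theta_k(\boldsymbol y)=\frac12\sum_ju_k^j\tanh(y_j/R_y)$.

*Assumptions.* We have $|\varphi_{\xi\xi}|\le\frac12$, $|\varphi_{\xi t}|\le\frac12\operatorname{sech}^2t$ and $\operatorname{sech}^2t\le\varphi_{tt}\le3$. So the Hessian form of $\varphi$ in a direction $(p,q)$ lies in $[-p^2,\,p^2+4q^2]$. By D.2, that of $J_k-J^{\rm glob}$ in a direction $(p,\boldsymbol q)$ lies in

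$$
\big[-2\eta ap^2-4\eta b\|\boldsymbol q\|^2,\ \ 2\eta ap^2+4\eta\delta\|\boldsymbol q\|^2\big].
$$

The upper end uses $u_k^j\ge-1/n$ and $b\le n\delta$. Adding $cp^2+\frac\delta2\|\boldsymbol q\|^2$ proves A.2. Next, $|\varphi_\xi|\le\frac12$ and $|\varphi_t|\le3$ give

$$
\|\nabla J_k-\nabla J^{\rm glob}\|\le2\beta+7H/R_y\le\zeta/2,
$$

which proves A.3.

*Contrast.* Collect coordinate $y_j$ of all nodes in $\boldsymbol y_i^j\in\mathbb R^N$. By linearity,

$$
\boldsymbol y_i^j=\omega_i\boldsymbol u^j+\boldsymbol\rho_i^j+\boldsymbol z_i^j,\qquad \omega_i=\lambda\mu\beta\sum_{q<i}\alpha^q,
$$

where $\boldsymbol\rho^j_i$ is the response to the forcing $\mu u_k^jH\varphi_t/R_y$. For $i\ge i_0$, we have $\omega/2\le\omega_i\le\omega$. Along every trajectory,

$$
\|\tilde{\boldsymbol\rho}_i^j\|\le\frac{3\lambda\mu H}{\gamma R_y}\|\boldsymbol u^j\|\le3\eta^3\omega\|\boldsymbol u^j\|,\qquad |\bar\rho_i^j|\le\frac{12H}{n\delta R_y}\le\frac{R_y}4.
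$$

Consider the event

$$
\|\tilde{\boldsymbol z}^x_i\|^2+\sum_j\|\tilde{\boldsymbol z}^j_i\|^2\le N\eta^2\omega^2,\qquad \sum_j(\bar z_i^j)^2\le\frac{nR_y^2}8,\qquad |\bar z^x_i|\le\frac{R_x}4. \tag{15}
$$

It implies the first two conditions of (12), because $\eta\omega\le cR_x/h$. It also implies that at least half of the indices $j$ satisfy $|\bar z_i^j|\le R_y/2$, and hence $|\bar y_i^j|+\omega\le R_y$. Since $\boldsymbol u^j$ sums to zero and $\tanh'\ge0.4$ on $[-1,1]$, these indices satisfy

$$
\sum_ku_k^j\tanh\frac{\bar y_i^j+\omega_iu_k^j}{R_y}\ge\frac{0.4\,\omega_i\|\boldsymbol u^j\|^2}{R_y}.
$$

For the other indices, the sum is non-negative by monotonicity. For $i\ge i_0$, the total over $j$ is therefore at least $N\omega/(20R_y)$.

By Cauchy–Schwarz, restoring $\tilde{\boldsymbol\rho}^j_i+\tilde{\boldsymbol z}^j_i$ in the arguments changes this total by at most $(6\eta^3+\sqrt2\eta)N\omega/R_y$. The resulting total equals $2Nm_i$. Thus

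$$
m_i\ge\frac{\omega}{50R_y}=\frac{20c}h,
$$

and (15) implies (12).

*Probability.* Apply (10) and (11) to the three parts of (15). For the first, the ratio $\rho^2/v$ equals $\eta^2N\zeta^2/(64\gamma\sigma_0^2)$. This is at least $4Nd$ by hypothesis, and at least $K_\zeta/C$ by (2).

For the other two parts, $n\delta R_y^2\ge aR_x^2\ge cR_x^2$ shows that the ratio is at least $NcR_x^2/(16\mu\sigma_0^2)$. By (14), this is at least $K_\zeta/C\ge4n$. So (15) fails with probability at most $3e^{-K_\zeta/C}$, and (13) completes the proof. ∎

For instance, take $\Delta\le\delta$, $N$ even, $\boldsymbol A=\lambda\boldsymbol I_N+\gamma\boldsymbol\Pi_N$ and a balanced vector $\boldsymbol u^1\in\{\pm1\}^N$. The example then consists of two costs in one complex variable, independent of $N$ and $\sigma$. With the other parameters fixed as in Theorem 2, the forgetting time is $e^{\Theta(N)}$.

While the two runs are trapped, their network averages stay at least $3R_x/2$ apart, and so do their time averages. For $\Delta=\delta$, the quantity $cR_x^2$ has the order of the $\mu^2\zeta^2$ term in the error floor of [6, Eq. (26)]. An error of that full order can therefore have a direction set by the initialization.

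### 4.2. Setting 2: memory caused by noise

Let $N$ be even and

$$
\boldsymbol A=\gamma\boldsymbol\Pi_N+\lambda\,\mathrm{diag}(\boldsymbol I_{N/2},\boldsymbol\Pi_{N/2})=\boldsymbol\Pi_N+\lambda\boldsymbol Q. \tag{16}
$$

Here $\boldsymbol Q$ is an orthogonal projector. Its diagonal entries are $1-1/N$ on the first half of the nodes and $1/N$ on the second half. The second half thus filters the noise better.

**Theorem 3 (Noise-Induced Memory).** *Assume A.5, (2), (16), $d\ge2$ and $\min(\delta,\Delta)\ge C_0c$. Suppose that*

$$
N\mu\delta\lambda^2\ge C_0\gamma,\qquad \zeta\ge\mu\delta\lambda\sigma/\sqrt\gamma.
$$

*Then there are real-analytic costs satisfying A.1–A.3 such that:*

1. *every $J_k$ has the unique minimizer $\boldsymbol w^o$;*
2. *without noise, all nodes converge geometrically to $\boldsymbol w^o$ from any initial state;*
3. *with noise, $T(r_0)\ge\frac1{12}e^{K'/C}$, where $K'=Nd\mu\delta\lambda^2/\gamma=cK_\sigma/\Delta$.*

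*Proof.* Let $u_k=1$ on the first half of the nodes and $u_k=-1$ on the second. Set

$$
n=d-1,\quad R_y^2=n\nu,\quad R_x=\eta R_y\sqrt{\delta/c}\ge R_y,\quad h=c/\eta,\quad H=hR_x^2=\eta\delta R_y^2.
$$

Define

$$
J_k=J^{\rm glob}+u_kH\cos(x/R_x)\,\theta(\boldsymbol y/R_y),\qquad \theta(\boldsymbol t)=1-e^{-\|\boldsymbol t\|^2/2}.
$$

Then (9) holds with $\theta_k=u_k\theta(\cdot/R_y)$.

*Assumptions.* The function $\theta$, its gradient and its Hessian are bounded in norm by one. So the Hessian form of $J_k-J^{\rm glob}$ is at most $2hp^2+2\eta\delta\|\boldsymbol q\|^2$ in absolute value, which proves A.2. Local gradients differ by at most $4H/R_y\le\delta R_y\le\zeta$, which proves A.3.

*Claims 1 and 2.* Claim 1 follows from $0\le\theta(\boldsymbol t)\le\|\boldsymbol t\|^2/2$. Both $\theta(\boldsymbol t)$ and $\|\nabla\theta(\boldsymbol t)\|$ are at most $\|\boldsymbol t\|$. Without noise, the stacked coordinates therefore satisfy

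$$
\|\boldsymbol y_{i+1}\|\le(1-\mu\delta/4)\|\boldsymbol y_i\|,\qquad \|\boldsymbol x_{i+1}\|\le(1-\mu c)\|\boldsymbol x_i\|+\mu hR_x\|\boldsymbol y_i\|/R_y.
$$

This proves claim 2.

*Contrast.* With noise, let $\boldsymbol z_i^y$ stack the responses $\boldsymbol z_i^j$. The nonlinear forcing of $\boldsymbol y_i$ has norm at most $\mu\sqrt NH/R_y$, so $\|\boldsymbol y_i-\boldsymbol z_i^y\|\le2\eta R_y\sqrt N$. The contrast is a $1/(R_y\sqrt N)$-Lipschitz function of $\boldsymbol y_i$. Hence $m_i\ge m_i^z-2\eta$, where $m_i^z$ is the contrast evaluated at $\boldsymbol z_i^y$.

Each $\boldsymbol z^j_i$ has covariance $v_i'\boldsymbol\Pi_N+v_i\boldsymbol Q$, where $v_i'\le\nu_0$ and $v_i=\mu^2\sigma_0^2\lambda^2\sum_{q<i}\alpha^{2q}$. For $i\ge i_0$, we have $\nu/3\le v_i\le\nu$. The hypotheses give $N\ge4$ and $N\nu/\nu_0\ge C_0/2$. So the per-coordinate variance $v$ of a node is at least $\nu/4$ on the first half, and at most $4\nu/C_0$ on the second.

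At a node with variance $v$, the mean of $\theta$ is $1-(1+v/(n\nu))^{-n/2}$. This is at least $0.1$ on the first half and at most $0.01$ on the second. Thus $\mathbb Em_i^z\ge0.045$. Since $\mathrm{Cov}(\boldsymbol z_i^y)\preceq\nu_0\boldsymbol I$, Gaussian concentration yields

$$
\mathbb P(m_i^z<0.02)\le e^{-NR_y^2/(C\nu_0)}\le e^{-K'/C}.
$$

Outside this event, $m_i\ge0.018\ge8c/h$.

*Remaining conditions of (12).* For $\tilde{\boldsymbol z}_i^x$, the ratio in (11) is $Nn\eta^4\delta/c\ge4Nn\ge K'$. For $\bar z_i^x$, it is $NcR_x^2/(16\mu\sigma_0^2)$, and

$$
\frac{NcR_x^2}{\mu\sigma_0^2}=\frac{\eta^2n}{d}K'.
$$

Since $K'\ge C_0$, inequality (11) applies, and each of these two conditions fails with probability at most $e^{-K'/C}$. The last identity also gives $\pi R_x\le r_0$. Claim 3 now follows from (13). ∎

The costs in Theorem 3 are scaled to the noise level, but the exponent $K'$ does not depend on it. At the smallest admissible $\zeta$, we have $K_\zeta/K'\le\mu\delta/\gamma$, which can be arbitrarily small. The term $K_\sigma$ therefore cannot be removed from Theorem 1. It is sharp when $\Delta/c$ is bounded; otherwise our bounds on this term differ by the factor $\Delta/c$.

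## 5. CONCLUSION

Strong convexity of the sum brings diffusion adaptation near the minimizer quickly, but it does not make the network forget its initialization. For Gaussian noise and step-sizes satisfying (2), we bounded the forgetting time by $Ce^{CK}/(c\mu)$ plus a logarithmic burn-in. Under the conditions of Theorem 2, this exponent is optimal up to a universal factor, and it is linear in both $N$ and $\Delta$. Two questions remain open: the exact dependence of the noise-induced exponent on $\Delta/c$, and the behavior at step-sizes beyond (2).
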